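# A short proof of the curvature expansion for kernel density estimators on Riemannian manifolds

Claude

*Autonomous unpublished manuscript*

*AMS subject classifications:* primary 62G07; secondary 53B20

*Keywords:* Kernel density estimator; Riemannian manifolds; Jacobi equation; Gaussian moments; Minimax rate

**Abstract.** Kim and Park expanded the bias and variance of a radial kernel density estimator on a complete Riemannian manifold to fourth order in the bandwidth, for a bounded $C^4$ density. We give a short proof of their theorem, with its misprints corrected. The proof uses the trace of the Jacobi equation and one Gaussian moment identity, and quotes no series for the volume element. It needs finite fourth moments of the kernel and its square, and a tail condition. The tail condition follows from the Ricci lower bound and exponential decay assumed by Kim and Park, and it cannot be omitted. We also rederive their $L_2$ rates on a compact set, for suitable kernels and Hölder classes.

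## 1. Introduction

We study how curvature enters the error of a density estimator on a Riemannian manifold. Kernel estimators for spherical data were analyzed by Hall, Watson and Cabrera [8]. On compact manifolds, Hendriks [9] used eigenfunction expansions, and Pelletier [15] used a radial kernel divided by the volume density; see [10,13] for later work on that estimator.

Kim and Park [12] omit this division and work on complete manifolds. Their main result, [12, Theorem 1], gives the bias and variance to fourth order in terms of the curvature tensor and its derivatives. The literature offers two routes to it.

- The proof in [12] imports the series for the volume element from Gray and Vanhecke [6]. It multiplies this by the Taylor series of the density and integrates term by term over the sphere, first for the bias and then for the variance. The recent work [14] on Gaussian kernels in the chordal distance also quotes this series.
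- One may instead quote the expansions of Gray [5] for the volume of a small geodesic ball and of Gray and Willmore [7] for means over small spheres. These are the closest earlier results, but they contain the geometric difficulty. Indeed, the variance formula for a locally constant density is equivalent to Gray's fourth-order formula.

In this paper we quote none of these expansions. Three observations keep the proof short.

1. Beyond the leading curvature term, the determinant of the Jacobi matrix depends, to fourth order, only on its trace. One scalar equation therefore replaces the fourth-order expansion of a matrix, and no derivative of the full curvature tensor appears.
2. If the initial velocity is Gaussian, all quartic averages follow from one matrix identity. Those involving the Ricci tensor $\rho$ are read off from the single tensor $Sg+2\rho$, where $S$ is the scalar curvature.
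3. The normalizing constant, the bias and the variance are three cases of one integral.

The tools are classical. Computing the volume density from Jacobi fields is standard [2,3], and Visser [17] does so by iterating the Jacobi equation. The Gaussian identity is due to Isserlis [11], and the exchange of spherical and Gaussian averages is explained in [4]. Lemmas 1 and 2 below recover formulas of [5–7]. Our contribution is the shorter derivation, together with the corrections in Remarks 1 and 2.

Let $(M,g)$ be a smooth, connected, complete Riemannian manifold of dimension $m$, with distance $d$ and volume $dV_g$. Let $X_1,\dots,X_n$ be independent with density $f$.

**Definition 1.** For a radial kernel $K(v)=T(|v|)$ and $h>0$, put
$$
\hat f_n(p)=\frac1{nh^mC_h}\sum_{i=1}^nT\Big(\frac{d(p,X_i)}h\Big),\qquad
C_h=\frac1{h^m}\int_MT\Big(\frac{d(p,x)}h\Big)dV_g(x).
$$

This is the estimator of [12], since $|\exp_p^{-1}X_i|=d(p,X_i)$ almost surely.

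Section 2 contains the lemmas and the main theorem, and Section 3 treats the $L_2$ rates. Appendix A lists the textbook geometry that we use. The theorems are proved in Appendix B.

## 2. Asymptotic behavior

Fix $p\in M$ and $\delta>0$ smaller than the injectivity radius at $p$. Tensors are evaluated at $p$ in an orthonormal basis $e_1,\dots,e_m$, with the conventions of Appendix A. Let $T\ge0$ be measurable, let $\omega_{m-1}$ be the area of the unit sphere, and write
$$
\mu_{l,j}=\int_{T_pM}T^l(|v|)\,|v|^j\,dv=\omega_{m-1}\int_0^\infty T^l(s)s^{m-1+j}\,ds .
$$
Throughout this section we assume
$$
\mu_{1,0}=1,\qquad \mu_{l,j}<\infty\quad(l=1,2;\ 0\le j\le4). \tag{1}
$$
The tail condition is that, as $h\to0$,
$$
\tau_l(h):=\frac1{h^m}\int_{d(p,x)>\delta}T^l\Big(\frac{d(p,x)}h\Big)dV_g(x)=o(h^4)\qquad(l=1,2). \tag{2}
$$
We use the abbreviations
$$
\begin{aligned}
\Lambda\varphi&=\sum_{i,j}\big(\nabla^4_{iijj}+\nabla^4_{ijij}+\nabla^4_{ijji}\big)\varphi,\\
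\mathcal L\varphi&=\Lambda\varphi-4\langle\nabla S,\nabla\varphi\rangle-2S\Delta\varphi-4\langle\rho,\nabla^2\varphi\rangle,\\
\kappa&=\tfrac1{15}\big(-3\|R\|^2+8\|\rho\|^2+5S^2-18\Delta S\big).
\end{aligned}
$$

Let $\theta(v)$ be the Jacobian of $\exp_p$ at $v$. For $v\in T_pM$ put
$$
\gamma(t)=\exp_ptv,\qquad r(t)=\rho(\gamma'(t),\gamma'(t)),\qquad q=\sum_{a,b}R(v,e_a,v,e_b)^2 .
$$
Functions of $t$ written without an argument are evaluated at $t=0$.

**Lemma 1.** *As $t\to0$,*
$$
\theta(tv)=1-\frac r6t^2-\frac{r'}{12}t^3+\frac{5r^2-9r''-2q}{360}t^4+O(t^5).
$$

**Proof.** In a parallel frame along $\gamma$ we have $\theta(tv)=\det(I+B(t))$, where $J(t)=t(I+B(t))$ solves the Jacobi equation
$$
J''(t)=-\mathcal R(t)J(t),\qquad J(0)=0,\quad J'(0)=I .
$$
Here $\operatorname{tr}\mathcal R(t)=r(t)$ and $\operatorname{tr}\mathcal R(0)^2=q$. Since $J''(t)=-t\mathcal R(0)+O(t^2)$, we get $B(t)=-\frac{t^2}6\mathcal R(0)+O(t^3)$. The trace of the equation now reads
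$$
\big(t\operatorname{tr}B(t)\big)''=-t\,r(t)+\frac q6t^3+O(t^4).
$$
Integrating twice gives
$$
\operatorname{tr}B(t)=-\frac r6t^2-\frac{r'}{12}t^3+\Big(\frac q{120}-\frac{r''}{40}\Big)t^4+O(t^5).
$$
Finally, because $B=O(t^2)$,
$$
\det(I+B)=1+\operatorname{tr}B+\tfrac12\big((\operatorname{tr}B)^2-\operatorname{tr}B^2\big)+O(t^6)
=1+\operatorname{tr}B+\frac{r^2-q}{72}t^4+O(t^5).\qquad\square
$$

**Lemma 2.** *Let $\varphi$ be $C^4$ near $p$, and let $F_j(v)$ be the $j$th derivative of $t\mapsto\varphi(\exp_ptv)\theta(tv)$ at $0$. If $Z$ is a standard Gaussian vector in $T_pM$, then*
$$
EF_2(Z)=\Delta\varphi-\tfrac13S\varphi,\qquad EF_4(Z)=\mathcal L\varphi+\kappa\varphi .
$$

**Proof.** Take $v=Z$ and put $u(t)=\varphi(\gamma(t))$. Since $\gamma'$ is parallel, $u^{(j)}=\nabla^j\varphi(Z,\dots,Z)$ and $r^{(j)}=\nabla^j\rho(Z,\dots,Z)$. Lemma 1 and Leibniz's rule give
$$
F_2=u''-\tfrac13ru,\qquad F_4=u''''-2ru''-2r'u'+\tfrac1{15}(5r^2-9r''-2q)\,u. \tag{3}
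$$
As $Eu''=\Delta\varphi$ and $Er=S$, the first claim follows.

For the second, we write $EZ^iZ^jZ^kZ^l=\delta_{ij}\delta_{kl}+\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}$ in the form
$$
E\big[A(Z,Z)\,Z\otimes Z\big]=(\operatorname{tr}A)I+A+A^{\top}\qquad\text{for every matrix }A. \tag{4}
$$
For $A=\rho$, the right side is $G=Sg+2\rho$. For $A=\nabla_i\rho$ and $A=\nabla^2_{ij}\rho$, it is $\nabla_iG$ and $\nabla^2_{ij}G$. The contracted Bianchi identity gives $\operatorname{div}G=2\nabla S$. Hence
$$
\begin{aligned}
Er^2&=\langle G,\rho\rangle=S^2+2\|\rho\|^2, &\qquad Eru''&=\langle G,\nabla^2\varphi\rangle=S\Delta\varphi+2\langle\rho,\nabla^2\varphi\rangle,\\
Er''&=\operatorname{div}\operatorname{div}G=2\Delta S, & Er'u'&=\langle\operatorname{div}G,\nabla\varphi\rangle=2\langle\nabla S,\nabla\varphi\rangle .
\end{aligned}
$$
Taking $A=(\nabla^4_{ijkl}\varphi)_{k,l}$ gives $Eu''''=\Lambda\varphi$.

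It remains to find $Eq$. Pairing (4) with $A$ gives $EA(Z,Z)^2=(\operatorname{tr}A)^2+2\|A\|^2-\frac12\|A-A^\top\|^2$. Take $A_{ij}=R_{iajb}$. Then $\operatorname{tr}A=\rho_{ab}$, and $A_{ij}-A_{ji}=R_{ijab}$ by the first Bianchi identity. Summing over $a,b$ yields
$$
Eq=\|\rho\|^2+\tfrac32\|R\|^2 .
$$
Substitute these six means into (3). $\square$

The next lemma shows that the hypotheses of [12] imply (2). Its decay assumption is the case $k=1$ of [12, (9)].

**Lemma 3.** *Suppose that the Ricci curvature is bounded below and that, for some $c>0$,*
$$
\int_{c/h}^\infty T^l(s)s^m\,ds=o(e^{-1/h})\qquad(l=1,2). \tag{5}
$$
*Then (2) holds.*

**Proof.** Put $b=1/(2c)$. Summing (5) over unit intervals shows that
$$
\int_{T_pM}\big(|K|+K^2\big)e^{b|v|}\,dv<\infty. \tag{6}
$$
By Bishop's inequality (A.2), once $ah\le b/2$,
$$
\tau_l(h)\le\int_{|v|>\delta/h}K^le^{ah|v|}\,dv\le e^{-b\delta/(2h)}\int_{T_pM} K^le^{b|v|}\,dv.\qquad\square
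$$

**Theorem 1.** *Let $f$ be bounded on $M$ and $C^4$ near $p$. Assume (1) and (2); the latter holds if the Ricci curvature is bounded below and (5) holds. Then, as $h\to0$, we have $C_h\to1$,*
$$
\operatorname{Bias}\hat f_n(p)=\frac{\mu_{1,2}}{2m}\,\Delta f\,\frac{h^2}{C_h}+\frac{\mu_{1,4}}{24m(m+2)}\,\mathcal Lf\,\frac{h^4}{C_h}+o(h^4),
$$
*and*
$$
\begin{aligned}
\operatorname{Var}\hat f_n(p)={}&\frac1{nh^mC_h^2}\Big[\mu_{2,0}f+\frac{\mu_{2,2}}{2m}\Big(\Delta f-\frac13Sf\Big)h^2+\frac{\mu_{2,4}}{24m(m+2)}(\mathcal Lf+\kappa f)h^4\Big]\\
&-\frac1n\Big\{f^2+\frac{\mu_{1,2}}m\,f\Delta f\,\frac{h^2}{C_h}\Big\}+\frac{o(h^{4-m})}n .
\end{aligned}
$$
*All functions are evaluated at $p$, and the $o$-terms do not depend on $n$.*

**Remark 1.** This is [12, Theorem 1], with the following corrections.

(a) The constant $C_h$ depends on $p$ in general, contrary to [12, Lemma 2]. Formula (B.1) gives $C_h=1-\mu_{1,2}S(p)h^2/(6m)+O(h^4)$. The proof in [12] also uses the value at $p$.

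(b) Our $\Lambda f$ is printed there as $3\sum\nabla^4_{ijij}f$. The two agree if $\nabla^4$ means partial differentiation in normal coordinates. For unsymmetrized covariant derivatives, the printed term is too large by $\langle\rho,\nabla^2f\rangle+\frac12\langle\nabla S,\nabla f\rangle$.

(c) In the printed variance, $-2(S\Delta f-4\langle\rho,\nabla^2f\rangle)$ should be $-2S\Delta f-4\langle\rho,\nabla^2f\rangle$, as in the printed bias. In its last brace, $T^2$ should be $T$.

As a check, take $\varphi=\cos d(p,\cdot)$ on the unit 2-sphere. At distance $t$ we have $\varphi\theta=\sin(2t)/(2t)$, whose $t^4$ coefficient is $2/15$. Our formulas give $\mathcal L\varphi=24$ and $\kappa=8/5$, and indeed $(24+8/5)/(24\cdot2\cdot4)=2/15$.

**Remark 2.** Some tail condition is necessary. If $f$ is supported in the ball of radius $\delta$ and $f(p)>0$, the exterior of the ball contributes exactly $-f(p)\tau_1(h)$ to $C_h\operatorname{Bias}\hat f_n(p)$. So the bias formula forces $\tau_1(h)=o(h^4)$.

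The Ricci bound is stated in [12, Lemma 2], and afterwards only its consequence $C_h\to1$ is mentioned. That consequence suffices whenever $s^{m+5}T(s)$ is eventually nonincreasing, as for Gaussian or compactly supported kernels. In that case $\tau_2(h)\le\tau_1(h)\le(h/h_0)^5C_{h_0}$ for $h\le h_0$ and $h_0$ small. For general kernels it does not suffice, as the example at the end of Appendix B shows.

## 3. The rate of $L_2$-convergence

The other two theorems of [12] do not need the fourth-order calculation. We include them for completeness, with standard proofs.

Let $\beta\ge0$ be an integer, $0<\eta<1$ and $\alpha=\beta+\eta$. Let $\Sigma$ be the class of densities $f\in C^\beta(M)\cap L_2(M)$ such that
$$
|\nabla^\beta f(x)-\nabla^\beta f(y)|\le L\,d(x,y)^\eta ,
$$
where tensors are compared by parallel transport along minimizing geodesics. As in the proofs of [12], the loss is measured on a compact set $Q$ with nonempty interior.

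**Theorem 2.** *Suppose that the Ricci curvature is bounded below. Let $T$, which may now change sign, satisfy $\mu_{1,0}=1$, condition (6) for some $b>0$, and $\mu_{1,j}=0$ for all even $j$ with $2\le j\le\beta$. Then, for $h=n^{-1/(2\alpha+m)}$,*
$$
\sup_{f\in\Sigma}E\|\hat f_n-f\|^2_{L_2(Q)}=O\big(n^{-2\alpha/(2\alpha+m)}\big).
$$

**Theorem 3.** *Suppose that some $f_0\in\Sigma$ has Hölder constant less than $L$ and is positive at an interior point of $Q$, as is the case for all large $L$. Then, with the infimum over all estimators,*
$$
\liminf_{n\to\infty}\ n^{2\alpha/(2\alpha+m)}\inf_{\tilde f_n}\sup_{f\in\Sigma}E\|\tilde f_n-f\|^2_{L_2(Q)}>0 .
$$

**Remark 3.** For $\beta\le1$ the vanishing-moment condition in Theorem 2 is empty. For $\beta\ge2$ it replaces [12, (11)], which cannot hold in that range: summing that condition over the monomials $(\xi^i)^2$ would give $C_h=0$.

## Appendix A. Riemannian differential geometry

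The following facts can be found in [3]. We choose the sign of $R$ so that $R_{ijij}$, $i\ne j$, is a sectional curvature. We put $\rho_{ij}=\sum_kR_{ikjk}$, $S=\operatorname{tr}\rho$ and $\Delta=\operatorname{tr}\nabla^2$. Squared norms of tensors are sums of squares of all components. The Bianchi identities give
$$
R_{iajb}+R_{ajib}+R_{jiab}=0,\qquad \operatorname{div}\rho=\tfrac12\nabla S .
$$

In a parallel orthonormal frame $e_a(t)$ along $\gamma(t)=\exp_ptv$, the matrix $J(t)$ of $t\,(d\exp_p)_{tv}$ satisfies $J''=-\mathcal RJ$, $J(0)=0$ and $J'(0)=I$. Here $\mathcal R(t)$ is the symmetric matrix with entries $R(\gamma',e_a,\gamma',e_b)$.

Let $\mathcal D_p\subset T_pM$ be the open star-shaped domain bounded by the tangent cut locus. On it, $\exp_p$ is a diffeomorphism onto a set of full measure, and $d(p,\exp_pv)=|v|$. Thus
$$
\int_M\varphi\,dV_g=\int_{\mathcal D_p}\varphi(\exp_pv)\,\theta(v)\,dv. \tag{A.1}
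$$
If $\rho\ge-(m-1)k^2g$ with $k>0$, Bishop's inequality states that, on $\mathcal D_p$,
$$
\theta(v)\le\Big(\frac{\sinh k|v|}{k|v|}\Big)^{m-1}\le e^{a|v|},\qquad a=(m-1)k. \tag{A.2}
$$

## Appendix B. The proof of theorems

**Proof of Theorem 1.** For $l=1,2$ and a bounded measurable $\varphi$ that is $C^4$ near $p$, put
$$
I_l(\varphi)=\frac1{h^m}\int_MT^l\Big(\frac{d(p,x)}h\Big)\varphi(x)\,dV_g(x).
$$
Let $F(v)=\varphi(\exp_pv)\theta(v)$ for $|v|\le\delta$, and $F(v)=0$ otherwise. By (A.1) and (2),
$$
I_l(\varphi)=\int_{T_pM}K^l(v)F(hv)\,dv+o(h^4).
$$
Taylor's theorem gives $F(v)=\sum_{j\le4}F_j(v)/j!+|v|^4\varepsilon(v)$, where $\varepsilon(v)\to0$ as $v\to0$. Since $F$ is bounded, $\varepsilon$ is bounded on all of $T_pM$. By (1) and dominated convergence, the remainder contributes $o(h^4)$.

The polynomial $F_j$ is homogeneous of degree $j$, so polar coordinates give
$$
\int_{T_pM} K^lF_j\,dv=\mu_{l,j}\,\frac{EF_j(Z)}{E|Z|^j}.
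$$
The odd terms vanish, while $E|Z|^2=m$ and $E|Z|^4=m(m+2)$. Lemma 2 therefore yields
$$
I_l(\varphi)=\mu_{l,0}\varphi+\frac{\mu_{l,2}}{2m}\Big(\Delta\varphi-\frac13S\varphi\Big)h^2+\frac{\mu_{l,4}}{24m(m+2)}(\mathcal L\varphi+\kappa\varphi)h^4+o(h^4). \tag{B.1}
$$

Now apply (B.1) to the three exact identities
$$
C_h=I_1(1),\qquad \operatorname{Bias}\hat f_n(p)=\frac{I_1(f-f(p))}{C_h},\qquad
\operatorname{Var}\hat f_n(p)=\frac{I_2(f)}{nh^mC_h^2}-\frac{\big(f(p)+\operatorname{Bias}\hat f_n(p)\big)^2}n .
$$
The first gives $C_h\to1$. The second gives the bias, because $f-f(p)$ vanishes at $p$. In the third, the square equals $f^2+(\mu_{1,2}/m)f\Delta f\,h^2/C_h+O(h^4)$, and $h^4=o(h^{4-m})$. $\square$

**Proof of Theorem 2.** All constants below are uniform in $p\in Q$ and $f\in\Sigma$. Take $\delta$ smaller than the injectivity radius on $Q$, and put $\Theta=\theta1_{\mathcal D_p}$.

Taylor's formula along minimizing geodesics gives a polynomial $P$ of degree at most $\beta$ with $|f(\exp_pv)-P(v)|\le L|v|^\alpha$ on $\mathcal D_p$. Since $\int f=1$, the integral of $|P|$ over $|v|\le\delta$ is bounded, and hence so are the coefficients of $P$.

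The function $\Theta$ is smooth on that ball, equals $1$ at $0$, and satisfies (A.2). Treating $|v|\le\delta$ and $|v|>\delta$ separately, we obtain on $T_pM$
$$
\big|(f(\exp_pv)-f(p))\Theta(v)-\tilde P(v)\big|\le C|v|^\alpha e^{a|v|},\qquad|\Theta(v)-1|\le C|v|e^{a|v|},
$$
where $\tilde P$ is a polynomial of degree at most $\beta$ with $\tilde P(0)=0$.

Replace $v$ by $hv$ and integrate against $K$. The polynomial integrates to zero, by radial symmetry and the moment conditions. Thus (6) gives $C_h=1+O(h)$ and a bias of order $h^\alpha$. Likewise,
$$
\operatorname{Var}\hat f_n(p)\le\frac1{nh^mC_h^2}\int K^2(v)f(\exp_phv)\Theta(hv)\,dv\le\frac C{nh^m}.
$$
Integrate over $Q$ and insert the value of $h$. $\square$

**Proof of Theorem 3.** We use Assouad's method [1]. Choose a closed coordinate cube in $Q$ on which $f_0\ge2c_0>0$, and write $dV_g=w\,dx$ there. Put $\lambda=n^{-1/(2\alpha+m)}$, and choose $N\asymp\lambda^{-m}$ disjoint subcubes $Q_j=x_j+\lambda(0,1)^m$. Fix a nonzero $\psi\in C_c^\infty((0,1)^m)$ with integral zero, and set
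$$
g_j(x)=\epsilon\lambda^\alpha\,\frac{\psi((x-x_j)/\lambda)}{w(x)},\qquad f_\sigma=f_0+\sum_j\sigma_jg_j,\quad\sigma\in\{0,1\}^N .
$$
Then $\int g_j\,dV_g=0$, $\|g_j\|_{L_2}^2\asymp\epsilon^2/n$, and $|\nabla^kg_j|\le C\epsilon\lambda^{\alpha-k}$ for $k\le\beta+1$.

The supports are disjoint, so the increment of $\nabla^\beta(f_\sigma-f_0)$ over a distance $t$ is at most $C\epsilon\min(\lambda^{\eta-1}t,\lambda^\eta)\le C\epsilon t^\eta$. For a small fixed $\epsilon$, every $f_\sigma$ therefore lies in $\Sigma$ and is at least $c_0$ on the cube.

Suppose that $\sigma$ and $\sigma'$ differ only at $j$. Then $\int\sqrt{f_\sigma f_{\sigma'}}\,dV_g\ge1-C/n$. Le Cam's inequality $\int\min(p_1,p_2)\ge\frac12(\int\sqrt{p_1p_2})^2$ for densities [16, Lemma 2.3] shows that the two sample laws have overlap at least $\frac12(1-C/n)^{2n}\ge c_1>0$ for large $n$. Moreover, every estimator satisfies
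$$
\|\tilde f_n-f_\sigma\|^2_{L_2(Q_j)}+\|\tilde f_n-f_{\sigma'}\|^2_{L_2(Q_j)}\ge\tfrac12\|g_j\|_{L_2}^2 .
$$
So the two risks on $Q_j$ add up to at least $c_1\|g_j\|_{L_2}^2/2$. Averaging over $\sigma$ and summing over $j$ bounds the maximal risk below by a constant times $N/n\asymp\lambda^{2\alpha}$. $\square$

**The example for Remark 2.** Let $m=2$, $a_1=3$, $a_{j+1}=a_j^4$ and $\epsilon_j=e^{-a_j^4}$. Let $T=\epsilon_j$ on $[a_j^2,4a_j^2]$, let $T$ be constant on $[0,1]$ so that $\mu_{1,0}=1$, and let $T=0$ elsewhere. Then $T(s)\le e^{-s^2/16}$ for $s>1$, so all the moment and decay conditions of [12] hold.

Give the plane a complete metric $dt^2+w(t)^2d\vartheta^2$ with pole $p$, and take $\delta=1$. Choose $w$ so that each annulus $A_j=\{a_j\le t\le2a_j\}$ has area $1/(\epsilon_ja_j^3)$ and the rest of $\{t>1\}$ has area at most $1$. For $h\le1$,
$$
\tau_1(h)=\sum_jh^{-2}\epsilon_j\operatorname{Area}(U_j),\qquad U_j=\{t>1:\ ha_j^2\le t\le4ha_j^2\}.
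$$

The set $U_j$ lies in $\{t<a_{j+1}\}$, and it is empty unless $4ha_j^2>1$. Hence the sets $U_j\setminus A_j$ contribute at most
$$
\sum_{j:\,4ha_j^2>1}16\,j\,a_j^4\,e^{a_j-a_j^4},
$$
which tends to $0$ with $h$.

The set $U_j$ meets $A_j$ only if $\frac14\le ha_j\le2$, which happens for at most one $j$. The intersection then contributes at most $64h$, and exactly $h$ when $h=1/a_j$.

Thus $\tau_1(h)\to0$ and $C_h\to1$, but $\tau_1(h)\ge h$ along $h=1/a_j$. For a smooth density supported in $\{t<1\}$ with $f(p)>0$, the bias is then not even $O(h^2)$.
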